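# THE MATRIX-VECTOR COMPLEXITY OF NONCONVEX EIGENVALUE OPTIMIZATION IN HIGH DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, the worst-case number of matrix-vector products needed in high dimension to find an $\varepsilon$-stationary point of the largest eigenvalue of a smooth symmetric matrix map. Stationarity is measured by the Moreau envelope. When the second derivative of the map, the width of its spectrum and the initial gap are bounded, the answer is of order $\varepsilon^{-5}$ for small $\varepsilon$. We also determine the dependence on each problem constant. A redistributed proximal bundle method attains the bound with inexact information from the Lanczos method, restarted at every trial point. Our main result is the matching lower bound for all randomized matrix-free algorithms, in dimension polynomial in $1/\varepsilon$. It holds even if the algorithm may read the change in the matrix and its whole derivative at polynomially many points, so that only one fixed matrix is accessed through products.

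2020 *Mathematics Subject Classification.* Primary: 90C26, 90C60; Secondary: 49J52, 65F15.

*Key words and phrases.* Nonconvex optimization, eigenvalue optimization, inexact information, bundle method, matrix-vector complexity.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad f(x)=\lambda_{\max}(A(x)), \tag{1}$$

where $A$ is a smooth map into the space $\mathbb S^m$ of symmetric $m\times m$ matrices. The function $f$ is lower-$C^2$, and in general it is neither smooth nor convex.

Problem (1) is the first example that Huang, Niu, Lin, Yin and Yuan [12] give for their redistributed bundle method with inexact information. One of their motives for accepting inexact information is to save computation. Their convergence analysis is asymptotic, so it does not say how much can be saved. The answer depends on the structure of $f$.

*Example 1 (Finite minimax problems).* If $A(x)$ is diagonal, one product with the all-ones vector gives every eigenvalue. Exact information is then cheap.

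*Example 2 (Nonlinear matrix inequalities).* The inequality $A(x)\prec0$ is solved by making $f$ negative; see [2]. For large $m$ one works with products $A(x)v$, and the Lanczos method estimates $f(x)$ within $\kappa$ using about $\kappa^{-1/2}\log m$ of them [14].

In Example 2 it seems wasteful to restart the eigenvalue computation at every trial point, because successive matrices are close. One could use warm starts, recycle Krylov spaces, vary the accuracy, keep a subspace as in the spectral bundle method [11], or update $x$ and the eigenvectors in a single loop. We ask how many products the best possible method needs.

Redistributed bundle methods were introduced in [9], and nonconvex bundle methods with inexact information were studied in [10, 12, 18]. For Lipschitz weakly convex functions, $O(\varepsilon^{-4})$ subgradients suffice to find an $\varepsilon$-stationary point [5, 16, 17]. Li and Pan [15] recently proved that this is optimal for a black box. However, (1) is not a black box: with full access to $A(x)$ and its derivative, $O(\varepsilon^{-2})$ evaluations suffice [7].

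Lower bounds on matrix-vector products are known for eigenvalue problems and linear systems with one given matrix [3, 6, 20]. The closest is that of Simchowitz, El Alaoui and Recht [20], who show that $k$ leading eigenvectors cost about $k$ times as much as one. These results do not show that the costs of optimization and linear algebra multiply. Smoothness ties the successive eigenvalue problems together, and one product may serve several of them.

We prove that the costs do multiply. Let $\rho$ bound the second derivative of $A$. Let $\Lambda$ and $G$ bound the widths of the spectra of $A$ and of its directional derivatives, and let $\Delta$ bound the initial gap. One may always assume $G^2\le4\rho\Lambda$. For $\varepsilon$ at most a small constant times $\min\{G,\sqrt{\rho\Delta}\}$, the worst-case number of products in high dimension is

$$Q=\frac{\rho\Delta}{\varepsilon^2}\cdot\frac{G^2}{\varepsilon^2}\cdot\frac{\sqrt{\rho\Lambda}}{\varepsilon}, \tag{2}$$

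up to a factor of order $\log(mQ)$. The three factors count the serious steps of a bundle method, the null steps per serious step, and the Lanczos steps per trial point. The lower bound uses dimensions polynomial in $Q$. Thus none of the devices above can save more than a logarithmic factor in the worst case.

The upper bound combines known arguments [9, 13, 14, 16]. The contribution is the lower bound, which has two main ingredients. First, each product with a Gaussian matrix adds only a small overlap with certain target vectors, whatever was computed earlier. This rests on the tridiagonal form of Gaussian matrices [21] and on the classical relation between wandering vectors and inner functions [8]. Second, we construct a matrix in which a perturbation of size $O(\varepsilon^2/\rho)$ brings a new group of target vectors into play. Such a perturbation can be switched on within one serious step without violating smoothness. We join the resulting stages by a chain in the spirit of Carmon, Duchi, Hinder and Sidford [4]. Hidden data are disclosed on a fixed schedule, a device also used in [22].

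Section 2 gives the assumptions and the query models. Section 3 states the algorithm. Section 4 proves the two bounds, and Section 5 lists what remains open.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices, and $\|\cdot\|$ for the operator norm. The orthogonal projector onto $V$ is $\Pi_V$, and $\operatorname{sp}(B)=\lambda_{\max}(B)-\lambda_{\min}(B)$. The letters $c,C$ and the symbol $O(\cdot)$ refer to absolute constants.

**Assumption 2.1.** *The map $A:\mathbb R^n\to\mathbb S^m$ is $C^2$, and for all $x,d\in\mathbb R^n$,*

$$\|D^2A(x)[d,d]\|\le\rho|d|^2,\quad \operatorname{sp}(DA(x)d)\le G|d|,\quad \operatorname{sp}(A(x))\le\Lambda,\quad f(0)-\inf f\le\Delta .$$

For a unit vector $v$, put $f_v(x)=\langle v,A(x)v\rangle$, so that $f=\max_v f_v$.

**Proposition 2.2.** *Under Assumption 2.1 the following hold.*

(1) *Each $\nabla f_v$ is $\rho$-Lipschitz, $|\nabla f_v(x)-\nabla f_w(x)|\le G$ for unit $v,w$, and $f+\frac\rho2|\cdot|^2$ is convex.*

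(2) *$\partial f(x)=\{\nabla_x\langle Y,A(x)\rangle:\ Y\succeq0,\ \operatorname{tr}Y=1,\ \langle Y,A(x)\rangle=f(x)\}$.*

(3) *Assumption 2.1 remains true with $G$ replaced by $\min\{G,2\sqrt{\rho\Lambda}\}$.*

*Proof.* Item (1) is immediate. Item (2) says that $\partial f(x)$ is the convex hull of the active gradients [19, Theorem 10.31]. For (3), take unit vectors $v,w,d$ and put $\phi(t)=(f_v-f_w)(x+td)$. Then $|\phi|\le\Lambda$ and $|\phi''|\le2\rho$. Taylor's formula at $\pm t$ gives $|\phi'(0)|\le\Lambda/t+\rho t$. Take $t=\sqrt{\Lambda/\rho}$. □

From now on we assume $G^2\le4\rho\Lambda$. Define the proximal point

$$p(x)=\operatorname*{argmin}_z\{f(z)+\rho|z-x|^2\}.$$

The vector $2\rho(x-p(x))$ is the gradient of the Moreau envelope at $x$, and it belongs to $\partial f(p(x))$. We call $x$ *$\varepsilon$-stationary* if $2\rho|x-p(x)|\le\varepsilon$.

Algorithms know $m,n,\rho,G,\Lambda,\Delta$. They may be adaptive and randomized, and they use exact arithmetic. A *matrix-free query* at $(x,v)$ returns $A(x)v$ and $\nabla_x\langle v,A(x)v\rangle$. In the lower bound we allow a stronger model with two kinds of query:

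- a *product* returns $A(0)v$ for a chosen $v$;
- an *evaluation* returns the whole matrix $A(x)-A(0)$ and the whole derivative $DA(x)$ for a chosen $x$.

One product and one evaluation determine the answer to a matrix-free query.

**Proposition 2.3** ([14, Theorem 4.2]). *Let $B\in\mathbb S^m$ be positive definite, let $v$ be uniform on the unit sphere, and let $0<\delta<1$. With probability at least $1-1.648\sqrt m\,e^{-\sqrt\delta(2\ell-1)}$, the largest Rayleigh quotient of $B$ on $\operatorname{span}\{v,Bv,\dots,B^{\ell-1}v\}$ is at least $(1-\delta)\lambda_{\max}(B)$.*

Krylov spaces do not change when a multiple of $I$ is added. We may therefore apply Proposition 2.3 to a shift of $A(y)$ with spectrum in $[\Lambda,2\Lambda]$. For $\kappa\le\Lambda$, it follows that $O(\sqrt{\Lambda/\kappa}\,\log(2m/\nu'))$ matrix-free queries give a unit vector $v$ and data $f^y=f_v(y)$, $g^y=\nabla f_v(y)$ such that, with probability at least $1-\nu'$,

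$$f(y)-\kappa\le f^y\le f(y). \tag{3}$$

We call this an *oracle call* at $y$. The vector $g^y$ need not be close to $\partial f(y)$, so this error model differs from that of [10, 12]. Instead, we always have

$$f(z)\ge f^y+\langle g^y,z-y\rangle-\tfrac\rho2|z-y|^2\quad\text{for all }z. \tag{4}$$

Finally, we recall three Gaussian facts. A *GOE matrix* $W\in\mathbb S^N$ has independent centered Gaussian entries on and above the diagonal, with variances $2/N$ and $1/N$ respectively.

**(G1)** Let two bounded Gaussian processes have equal means, and let the increments of the first have variances no larger than those of the second. Then the expected supremum of the first is at most that of the second (Sudakov–Fernique, [1, Theorem 2.2.3]).

**(G2)** For fixed $B$, the variance of $\lambda_{\max}(W+B)$ is at most $2/N$. This follows from the Gaussian Poincaré inequality.

**(G3)** Let orthonormal vectors $v_1,v_2,\dots$ be chosen adaptively, with $v_j$ depending on $Wv_1,\dots,Wv_{j-1}$. Let $\Pi_j$ project onto $\{v_1,\dots,v_{j-1}\}^\perp$. Given the past, $\Pi_jWv_j$ is centered Gaussian with covariance $(\Pi_j+v_jv_j^\top)/N$.

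Fact (G3) is also used in [20]. To see it, note that $W$ is an isotropic Gaussian element of $\mathbb S^N$, and that the earlier products reveal exactly its orthogonal projection $W-\Pi_jW\Pi_j$. By induction, the conditional law of $\Pi_jW\Pi_j$ is that of $\Pi_jW'\Pi_j$ for an independent copy $W'$.

## 3. Algorithm statement

For a stability center $\hat x$ and a point $y$ at which the oracle has been called, put

$$\Psi_y(z)=f^y+\langle g^y,z-y\rangle-\tfrac\rho2|z-y|^2+\rho|z-\hat x|^2 .$$

This is an affine function with slope $g^y+\rho(y-\hat x)$, plus $\frac\rho2|z-\hat x|^2$. A maximum of such functions is the redistributed model of [9, 12], with convexification parameter and prox-parameter both equal to $\rho$.

**Algorithm 3.1 (Redistributed bundle method with Lanczos information).**

**Step 1 (Initialization).** Set $\kappa=\varepsilon^2/(24\rho)$ and $\hat x=0$. Call the oracle at $\hat x$ and set $J=\{\hat x\}$.

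**Step 2 (Subproblem).** Let $z^+$ minimize $\Psi_J=\max_{y\in J}\Psi_y$. Set $\delta=f^{\hat x}-\Psi_J(z^+)$.

**Step 3 (Stopping test).** If $\delta\le2\kappa$, return $\hat x$.

**Step 4 (Serious or null step).** Call the oracle at $z^+$. If $f^{z^+}\le f^{\hat x}-\kappa$, make a serious step: set $\hat x=z^+$ and $J=\{z^+\}$. Otherwise make a null step: add $z^+$ to $J$. Go to Step 2.

**Remark 3.2.** Each oracle call starts from a new random vector and uses the same accuracy. No spectral information passes from one call to the next.

## 4. Complexity analysis

We first bound the cost of Algorithm 3.1. The remaining subsections prove the lower bound.

### 4.1. The upper bound

**Theorem 4.1.** *Let Assumption 2.1 hold with $G^2\le4\rho\Lambda$. Let $0<\varepsilon\le\min\{G,\sqrt{\rho\Delta}\}$ and $0<\nu\le\frac12$. With a suitable failure probability for each oracle call, Algorithm 3.1 returns an $\varepsilon$-stationary point within $O(Q\log(2mQ/\nu))$ matrix-free queries, with probability at least $1-\nu$.*

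*Proof.* Suppose first that every call satisfies (3). By (4), $\Psi_J$ lies below the $\rho$-strongly convex function $\Psi=f+\rho|\cdot-\hat x|^2$. At termination,

$$\tfrac\rho2|\hat x-p(\hat x)|^2\le f(\hat x)-\min\Psi\le\kappa+\delta\le3\kappa,$$

so $\hat x$ is $\varepsilon$-stationary. There are at most $1+\Delta/\kappa$ serious steps.

Fix a center and write $\hat g=g^{\hat x}$. The first trial point is $z=\hat x-\hat g/\rho$. By Proposition 2.2(1),

$$f(z)\le f^{\hat x}+\kappa-\frac{|\hat g|(|\hat g|-2G)}{2\rho}.$$

This step is serious if $|\hat g|\ge3G$. So assume $|\hat g|<3G$, which gives $\delta\le9G^2/(2\rho)$ throughout the cycle.

Every trial point satisfies $\Psi_{\hat x}(z^+)<f^{\hat x}$, and hence $|z^+-\hat x|\le6G/\rho$. Proposition 2.2(1) now gives $|g^{z^+}|\le10G$ and $|\nabla\Psi_{z^+}(z^+)|\le22G$. At a null step,

$$\Psi_{z^+}(z^+)>f^{\hat x}-\kappa\ge\Psi_J(z^+)+\delta/2 .$$

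At distance $r$ from $z^+$, the new model therefore exceeds $\Psi_J(z^+)$ by at least

$$\max\Big\{\frac{\rho r^2}2,\ \frac\delta2-22Gr\Big\}\ge\frac{\rho\delta^2}{2(88G)^2},$$

as one sees by comparing $r$ with $\delta/(88G)$. While $\delta$ stays positive, each null step thus increases $1/\delta$ by at least $\rho/(2(88G)^2)$. There are $O(G^2/(\rho\kappa))$ null steps per center.

The number of calls is consequently at most $\mathcal N=C\rho\Delta G^2/\varepsilon^4$. Take $\nu'=\nu/\mathcal N$ and apply a union bound to the first $\mathcal N$ calls. □

### 4.2. The lower bound

**Theorem 4.2.** *There are absolute constants $c,C>0$ with the following property. Let $\rho,G,\Lambda,\Delta>0$ satisfy $G^2\le4\rho\Lambda$. Let $0<\varepsilon\le c\min\{G,\sqrt{\rho\Delta}\}$, and let $Q'\ge Q$ be an integer. Then there are dimensions $m,n\le(Q')^C$ for which the following holds.*

*For every randomized algorithm using at most $cQ$ products and $Q'$ evaluations, there is a $C^\infty$ map $A:\mathbb R^n\to\mathbb S^m$ satisfying Assumption 2.1 on which the output is $\varepsilon$-stationary with probability at most $1/10$. In particular, this applies to every algorithm using at most $cQ$ matrix-free queries.*

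*If $\rho\Delta\le G^2$, the map can also be chosen with $\|DA(x)d\|\le G|d|$, so that $f$ is $G$-Lipschitz.*

We work with integers $T,k,q$, which will be proportional to the three factors in (2). The hard problem has $T$ stages. Each stage requires $k$ target vectors, and each target vector costs about $q$ products.

### 4.3. The information in one product

Let $W\in\mathbb S^N$ be a GOE matrix, and let $P$ consist of the first $K$ columns of $I_N$. Put

$$L=q^2,\qquad a=\frac q{q+1},\qquad b=\sqrt{1-a^2},\qquad\omega=10^{-3}.$$

Define $Z_{-1}=0$, $Z_0=P$, $Z_{\ell+1}=WZ_\ell-Z_{\ell-1}$, and

$$\Phi=b\sum_{\ell=0}^{L-1}a^\ell Z_\ell,\qquad H=q^2\big((2+N^{-1/4})I-W-PP^\top\big). \tag{5}$$

The columns of $\Phi$ are the target vectors.

An *exploration* maintains a subspace $V\subset\mathbb R^N$, initially $\operatorname{range}P$, and makes finitely many moves of two kinds.

- A *free move* adds a chosen vector to $V$.
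- The $j$th *product move* chooses a unit vector $v_j\in V$ orthogonal to $v_1,\dots,v_{j-1}$, observes $Wv_j$, and adds it to $V$. We write $e_j$ for the normalized component of $Wv_j$ orthogonal to the previous $V$.

All choices depend only on earlier observations and on randomness independent of $W$. By (G3), $e_j$ is almost surely well defined while $\dim V<N$.

**Lemma 4.3.** *There are absolute constants $q_0,C_0$ such that the following holds for $q\ge q_0$, $D\ge K$ and $N\ge(qD)^{C_0}$. For every exploration with $\dim V\le D$, with probability at least $0.98$:*

(i) *$0\preceq H\preceq5q^2I$, and the matrices*
$$\Phi^\top\Phi-I,\qquad\sqrt q\,P^\top\Phi-\sqrt2\,I,\qquad H\Phi+\Phi-\sqrt{2q}\,P$$
*have operator norm at most $\omega$;*

(ii) *$|\Phi^\top e_j|^2\le3/q$ for every $j$;*

(iii) *$\|\Pi_{V^0}\Phi\|^2\le3/q$, where $V^0$ is the orthogonal complement of $\operatorname{span}\{e_j\}$ in the final space $V$.*

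*Proof.* *Step 1: the spectrum.* Let $g$ be a standard Gaussian vector. For unit vectors $v,w$, the variance of $\langle v,Wv\rangle-\langle w,Ww\rangle$ is $4(1-\langle v,w\rangle^2)/N\le4|v-w|^2/N$. By (G1),

$$\mathbb E\lambda_{\max}(W+PP^\top)\le\mathbb E\max_{|v|=1}\Big\{\frac{2\langle g,v\rangle}{\sqrt N}+|P^\top v|^2\Big\}\le2+5\sqrt{K/N}.$$

For the last inequality put $r=|P^\top v|$, and use $\langle g,v\rangle\le|P^\top g|+|g|\sqrt{1-r^2}$ and $2\sqrt{1-r^2}+r^2\le2$. The same bound holds for $-W$. By (G2) and Chebyshev's inequality, if $C_0$ is large then, with probability at least $0.99$,

$$\lambda_{\max}(\pm W+PP^\top)\le2+N^{-1/4}\le2+L^{-2}.$$

This gives the bounds on $H$, and also $\|W\|\le2+L^{-2}$.

*Step 2: an approximate shift.* Extend the exploration by $L$ rounds. In each round, make product moves until the $v_j$ span the space that $V$ was at the start of the round. The difference between $\dim V$ and the number of product moves stays constant during the extension. Hence the final dimension is at most $D'=(L+1)D$.

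Write $\Pi_jWv_j=e_j+r_j$, and condition on the past. By (G3), the component of $\Pi_jWv_j$ in $V$ has mean square at most $(D'+1)/N$. The other component is $\xi e_j$, where $N\xi^2$ is chi-squared with $N-\dim V$ degrees of freedom. Thus

$$\mathbb E(\xi-1)^2\le\mathbb E(\xi^2-1)^2\le(D'+2)/N.$$

By Markov's inequality, with probability at least $0.99$,

$$\vartheta^2:=\sum_j|r_j|^2\le500(D')^2/N .$$

Assume this event and that of Step 1.

Put $S=\sum_je_jv_j^\top$, with the sum taken over the extended exploration. Both $(e_j)$ and $(v_j)$ are orthonormal families, so $S$ is a partial isometry. Also $S^\top P=0$, and $\langle e_i,v_j\rangle=0$ for $i\ge j$. For $i<j$, symmetry of $W$ gives $\langle v_i,Wv_j\rangle=\langle e_i+r_i,v_j\rangle$. Therefore

$$(W-S-S^\top)v_j=r_j+\sum_{i<j}\langle r_i,v_j\rangle v_i ,$$

and $W-S-S^\top$ has norm at most $2\vartheta$ on $\operatorname{span}\{v_j\}$.

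Let $P_\ell=S^\ell P$ and $P_{-1}=0$. Induction on the rounds shows that the columns of $P_\ell$ lie in $\operatorname{span}\{v_j\}$ for $\ell<L$. It follows that $S^\top P_\ell=P_{\ell-1}$ for $0\le\ell\le L$, and that the columns of $P_0,\dots,P_L$ together are orthonormal. Moreover,

$$WP_\ell=P_{\ell+1}+P_{\ell-1}+R_\ell,\qquad\|R_\ell\|\le2\vartheta\qquad(\ell<L).$$

Subtracting this from the recurrence for $Z_\ell$ gives

$$Z_\ell-P_\ell=\sum_{i<\ell}U_{\ell-1-i}(W/2)R_i,$$

where the $U_i$ are the Chebyshev polynomials of the second kind. Since $\|W/2\|\le\cosh(1/L)$, we have $\|U_i(W/2)\|\le3(i+1)$ for $i<L$. Put $\Phi^\circ=b\sum_{\ell<L}a^\ell P_\ell$. For large $C_0$ we obtain

$$\|\Phi-\Phi^\circ\|\le6L^3\vartheta\le q^{-4},\qquad\|Z_\ell\|\le2\quad(\ell\le L). \tag{6}$$

*Step 3: proof of (i) and (iii).* We have $a^L\le2^{-q}$, $qb^2=a(1+a)$, $\Phi^{\circ\top}\Phi^\circ=(1-a^{2L})I$ and $P^\top\Phi^\circ=bI$. With (6), these give the first two norm bounds in (i) for large $q$. Summing the recurrence for $Z_\ell$ yields

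$$W\Phi=(a+a^{-1})\Phi-\frac baP+b\,(a^{L-1}Z_L-a^LZ_{L-1}).$$

Since $q^2(a+a^{-1}-2)=a$ and $a^{-1}-1=1/q$, it follows that

$$\|H\Phi+a\Phi-qbP\|=O(q^{-2}).$$

Now $a=1+O(1/q)$ and $qb=\sqrt{2q}+O(q^{-1/2})$, which proves the third bound.

The space $V^0$ contains $\operatorname{range}P$ and is orthogonal to $\operatorname{range}S$. Hence $\Pi_{V^0}\Phi^\circ=bP$. Since $b^2\le2/q$, (6) proves (iii).

*Step 4: proof of (ii).* We have $S^\top e_j=v_j$ and $S^\top v_j\in\operatorname{span}\{v_1,\dots,v_{j-1}\}$. So the vectors $w_\ell=(S^\top)^\ell e_j$ vanish for large $\ell$, and they are orthogonal to $e_j$ for $\ell\ge1$. Put $F_\ell=(I-SS^\top)w_\ell$. Since $I-SS^\top$ is an orthogonal projector, for $i\ge0$ we have

$$\sum_{\ell\ge0}\langle F_\ell,F_{\ell+i}\rangle=\sum_{\ell\ge0}\big(\langle w_\ell,w_{\ell+i}\rangle-\langle w_{\ell+1},w_{\ell+i+1}\rangle\big)=\langle e_j,w_i\rangle .$$

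This equals $1$ for $i=0$ and $0$ otherwise. The vector polynomial $F(\zeta)=\sum_\ell F_\ell\zeta^\ell$ therefore has norm $1$ on the complex unit circle. By the maximum principle, $|F(a)|\le1$. Finally, $P^\top w_\ell=P^\top F_\ell$ and $|F_\ell|\le1$, so

$$|\Phi^{\circ\top}e_j|=b\Big|P^\top\sum_{\ell<L}a^\ell F_\ell\Big|\le b\big(1+(q+1)2^{-q}\big).$$

Together with (6), this proves (ii). □

Let $\mathcal G$ be the event in Lemma 4.3(i). It depends only on $W$. We take $q_0\ge3\cdot10^5$ and assume $q\ge q_0$.

### 4.4. One stage

Let $K=TMk$, where $M$ will be chosen later. Divide the coordinates of $\mathbb R^K$ into blocks of size $k$, indexed by $\beta\in\{1,\dots,T\}\times\{1,\dots,M\}$. Let $E_\beta$ be the coordinate projector of a block, and let $P_\beta,\Phi_\beta$ be the corresponding columns of $P,\Phi$. Put

$$u_\beta=-\Phi_\beta\Phi_\beta^\top/\sqrt k\in\mathbb S^N .$$

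On $\mathcal G$ we have $1-\omega\le|u_\beta|\le1+\omega$. The map $X\mapsto(\langle X,u_\beta\rangle)_\beta$ has norm at most $1+\omega$, because its adjoint sends $z$ to $-\Phi(\sum_\beta z_\beta E_\beta)\Phi^\top/\sqrt k$.

Let $A_0$ be the symmetric matrix on $\mathbb R^N\times\mathbb R^K$ with quadratic form

$$(v,w)\mapsto-\tfrac32\langle v,Hv\rangle-|\sqrt q\,P^\top v-w|^2 .$$

For $X\in\mathbb S^N$, define $B_\beta(X)=A_0+(\sqrt k\,X\oplus\frac12E_\beta)$.

**Lemma 4.4.** *On $\mathcal G$, if $\langle X,u_\beta\rangle\le\frac14$, then*

$$\lambda_{\max}(B_\beta(X))-\lambda_{\max}(B_\beta(u_\beta))\ge\tfrac1{50}.$$

*Proof.* Lemma 4.3(i) implies $\|\Phi^\top H\Phi-I\|\le4\omega$. Since $H\succeq0$, it also gives, for every $v$,

$$\sqrt{2q}\,|P_\beta^\top v|\le\sqrt{1+4\omega}\,\langle v,Hv\rangle^{1/2}+|\Phi_\beta^\top v|+\omega|v| .$$

By the Cauchy–Schwarz inequality,

$$q|P_\beta^\top v|^2\le(1+\tfrac52\omega)\big(\langle v,Hv\rangle+|\Phi_\beta^\top v|^2+\omega|v|^2\big).$$

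The maximum over $w$ of $\frac12|E_\beta w|^2-|\sqrt qP^\top v-w|^2$ is $q|P_\beta^\top v|^2$. It is attained at $w(v)=(I+E_\beta)\sqrt qP^\top v$. The quadratic form of $B_\beta(u_\beta)$ is therefore at most

$$-\tfrac32\langle v,Hv\rangle+q|P_\beta^\top v|^2-|\Phi_\beta^\top v|^2\le4\omega|v|^2 .$$

Hence $\lambda_{\max}(B_\beta(u_\beta))\le0.004$.

Now let $\varphi$ be a column of $\Phi_\beta$. The vector $(\varphi,w(\varphi))$ has squared norm at most $1+\omega+4(\sqrt2+\omega)^2<10$. At this vector, the quadratic form of $B_\beta(X)$ is at least

$$-\tfrac32(1+4\omega)+(\sqrt2-\omega)^2+\sqrt k\,\langle\varphi,X\varphi\rangle\ge\tfrac12-9\omega+\sqrt k\,\langle\varphi,X\varphi\rangle .$$

The average of the last term over the $k$ columns is $-\langle X,u_\beta\rangle\ge-\frac14$. Hence $\lambda_{\max}(B_\beta(X))\ge0.024$. □

### 4.5. Joining the stages

Fix $C^\infty$ functions of one variable with the following properties.

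- $\alpha$ is nondecreasing, equals $0$ on $(-\infty,3]$, and equals $1$ on $[4,\infty)$.
- $\chi$ is nondecreasing, equals $0$ on $(-\infty,\frac18]$, and equals $1$ on $[\frac14,\infty)$.
- $\psi\ge0$ vanishes outside $(-3,3)$, and $\psi'\ge1$ on $[-2,2]$.
- $\Theta$ is nonincreasing, vanishes on $[-1,1]$, is constant on $[6,\infty)$, and has $\Theta'=-1$ on $(-\infty,-2]\cup[2,5]$.
- $\sigma$ is convex, vanishes on $[0,2]$, and has $\sigma'=1$ on $[3,\infty)$.
- $\tau(r)=r$ on $[0,3]$, $\tau=4$ on $[5,\infty)$, and $0\le\tau'\le1$.

On any Euclidean space put $\pi_r(z)=r\tau(|z|/r)z/|z|$, with $\pi_r(0)=0$. This map is the identity for $|z|\le3r$ and is bounded by $4r$. It is $1$-Lipschitz, and its second derivative is $O(1/r)$.

For $s=1,\dots,T$, choose indices $\beta_s,\gamma_s\in\{s\}\times\{1,\dots,M\}$. The variable is $x=(X,y)\in\mathbb S^N\times\mathbb R^{TM}$. With $R=6\sqrt T$, put

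$$t_s=(\pi_R(y))_{\gamma_s},\qquad\xi_s=\langle\pi_1(X),u_{\beta_s}\rangle,\qquad t_0=4,\qquad t_{T+1}=0 .$$

The coordinate $t_s$ records progress in stage $s$. Define

$$\begin{aligned}
\mu_s&=\alpha(t_{s+1})+\alpha(t_{s-1})\chi(\xi_s),\\
B(X',t)&=A_0+\Big(\sqrt k\,X'\oplus\tfrac12\sum_{s=1}^T\alpha(t_{s-1})(1-\alpha(t_s))E_{\beta_s}\Big),\\
h_0&=\sum_{s=1}^T\big(\Gamma\,\Theta(t_s)-\mu_s\psi(t_s)\big),\\
h&=h_0+\Gamma'\big(\sigma(|X|)+R^2\sigma(|y|/R)\big),\\
A(x)&=B(\pi_{\sqrt k}(X),t)+h\,I .
\end{aligned} \tag{7}$$

The absolute constants $\Gamma,\Gamma'$ are fixed in the proof of Lemma 4.6. As before, $f=\lambda_{\max}\circ A$.

On $\mathcal G$ we have $|\xi|\le5$, so at most $1600$ of the $\xi_s$ exceed $\frac18$. Consequently,

$$|\nabla_\xi h_0|=O(1), \tag{8}$$

with a constant independent of $\Gamma$ and $\Gamma'$.

**Lemma 4.5.** *There is an absolute constant $C_1\ge1$ such that, on $\mathcal G$, for all $x$ and all unit $d$,*

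$$\|D^2A(x)[d,d]\|\le C_1,\qquad\operatorname{sp}(DA(x)d)\le C_1\sqrt k,\qquad\operatorname{sp}(A(x))\le C_1(q^2+k),$$

$$\|DA(x)d\|\le C_1(\sqrt k+\sqrt T),\qquad f(0)-\inf f\le C_1T .$$

*Proof.* As a function of $(t,\xi)$, $h_0$ has bounded first partial derivatives. Its Hessian has a bounded number of nonzero entries in each row, and these entries are bounded. Thus its gradient is $O(\sqrt T)$ and its Hessian has norm $O(1)$. By the chain rule and (8), its Hessian in $x$ has norm

$$O\big(1+|\nabla_th_0|/R+|\nabla_\xi h_0|\big)=O(1).$$

The two penalty terms in $h$ have gradients $O(\sqrt T)$ and Hessians $O(1)$.

The map $\sqrt k\,\pi_{\sqrt k}(X)$ is bounded by $4k$. Its first derivative is at most $\sqrt k$ and its second derivative is $O(1)$. The projectors $E_{\beta_s}$ are mutually orthogonal, so the diagonal term in $B$ and its first two derivatives are $O(1)$ in operator norm. Also $\|A_0\|=O(q^2)$, and $hI$ does not affect $\operatorname{sp}$. This proves the first four bounds.

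The last $K$ diagonal entries of $B$ are at least $-1$, and $A_0\preceq0$. Therefore

$$\lambda_{\max}(B(X',t))\ge-1,\qquad\lambda_{\max}(B(0,t))\le\tfrac12 . \tag{9}$$

Since $h(0)=0$ and $h\ge-CT$, the last bound follows. □

**Lemma 4.6.** *Let $\varepsilon_0=1/300$. For suitable absolute constants $\Gamma,\Gamma'$, the following holds on $\mathcal G$. If $t_T\le2$ at $x$, then every $g\in\partial f(x)$ has $|g|>\varepsilon_0$.*

*Proof.* Suppose that $g=(g_X,g_y)\in\partial f(x)$ has norm at most $\varepsilon_0$. Represent it by a matrix $Y$ as in Proposition 2.2(2). Let $\Xi$ be $\sqrt k$ times the upper left $N\times N$ block of $Y$, and put $\bar X=\pi_{\sqrt k}(X)$. For every $X'$,

$$\langle\Xi,\bar X-X'\rangle\ge\lambda_{\max}(B(\bar X,t))-\lambda_{\max}(B(X',t)). \tag{10}$$

The partial derivative of $\langle Y,B\rangle+h_0$ in $t_s$ has the form

$$d_s=\Gamma\Theta'(t_s)-\mu_s\psi'(t_s)+O(1)\,\alpha'(t_s),$$

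where the constant does not depend on $\Gamma$. Fix $\Gamma$ so that

$$d_s\le-1\quad\text{whenever }t_s\in(-\infty,-2]\cup[2,5]. \tag{11}$$

We also have $d_s=O(1)$, and $d_s=0$ for $t_s\ge6$.

*The truncations are inactive.* If $|X|\ge3$, then $|\bar X|\ge3$, and (9) and (10) with $X'=0$ give $\langle\Xi,X/|X|\rangle\ge-\frac12$. By (8), $\langle g_X,X/|X|\rangle\ge\Gamma'-O(1)$. If $|y|\ge3R$, then $\langle g_y,y/|y|\rangle\ge\Gamma'R-O(\sqrt T)$. Fix $\Gamma'$ so that both bounds exceed $1$. Then $|X|<3$ and $|y|<3R$, and all three truncations are the identity near $x$.

*The derivatives $d_s$ are small.* We now have $g_y=d+\lambda y$. Here $d$ has entry $d_s$ in position $\gamma_s$ and zeros elsewhere, and $\lambda\ge0$ vanishes unless $|y|>2R$. Obtain $y'$ from $y$ by setting to zero each coordinate $\gamma_s$ with $|t_s|\le6$. Then $|y-y'|\le R$, $\langle y,y'\rangle=|y'|^2$ and $\langle d,y'\rangle\ge0$. Hence $\lambda|y'|\le\varepsilon_0$. If $\lambda>0$, then $|y|\le2|y'|$. In every case $|d|\le3\varepsilon_0<1$.

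*Exactly one stage is active.* By (11), each $t_s$ with $1\le s\le T$ lies in $(-2,2)$ or in $(5,\infty)$. Call $s$ *unfinished* in the first case. For such $s$ we have $d_s\le-\mu_s$, so $\mu_s<1$. If $s<T$, this forces $s+1$ to be unfinished too.

The index $T$ is unfinished by hypothesis. Let $s$ be the first unfinished index and put $u=u_{\beta_s}$. Then $B(\cdot,t)=B_{\beta_s}(\cdot)$ and $\mu_s=\chi(\langle X,u\rangle)<1$. Thus $\langle X,u\rangle<\frac14$.

At this $t$, only the $s$th term of $h_0$ depends on $X$. Therefore

$$g_X=\Xi-\lambda'u+\lambda''X,\qquad\lambda',\lambda''\ge0,$$

where $\lambda''=0$ unless $|X|>2$. The last two terms have nonnegative inner product with $X-u$. By (10) and Lemma 4.4, $\langle g_X,X-u\rangle\ge1/50$. Since $|X-u|\le5$, we obtain $|g|\ge1/250$, a contradiction. □

### 4.6. Arbitrary algorithms

Put

$$n_0=\lfloor kq/10^5\rfloor,\qquad n_1=T(n_0+kL),\qquad M=10^8\,T(n_1+Q'+1),$$

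$$D=K+2n_1+6400k(Q'+1),\qquad N=\lceil(qD)^{C_0}\rceil .$$

Choose all $\beta_s,\gamma_s$ uniformly, independently of one another and of $W$.

**Lemma 4.7.** *Let a deterministic algorithm use fewer than $Tn_0$ products and at most $Q'$ evaluations on the map (7). With probability at least $0.96$, the event $\mathcal G$ holds and the output satisfies $|t_T|<1$.*

*Proof.* Treat the output as one more evaluation. We define a simulated run that is an exploration of $W$, and then show that it usually agrees with the true run.

*The simulation.* The run is divided into stages, each of which ends after $n_0$ products of the algorithm. At the start of stage $s$, the simulator reads $\beta_s$. It already knows $\beta_i,\gamma_i,u_{\beta_i}$ for $i<s$.

To answer a product $A(0)(v,w)$, it needs only $Wv$ and $\beta_1$. It adds $v$ to $V$ by a free move. It then makes a product move with the normalized component of $v$ orthogonal to the earlier $v_j$, if this component is nonzero. This determines $Wv$.

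At an evaluation $x=(X,y)$, it adds to $V$ by free moves the eigenspaces of $\pi_1(X)$ whose eigenvalues exceed $1/(20\sqrt k)$ in modulus. Their total dimension is at most $6400k$. It then answers from (7), with $\chi(\xi_s)$ and all $t_i$, $i\ge s$, replaced by the constant $0$. This requires only data that it knows.

At the end of stage $s$, it computes $\Phi_{\beta_s}$ from (5), using at most $kL$ further multiplications by $W$ performed as above. It thus learns $u_{\beta_s}$. It also reads $\gamma_s$.

This is an exploration with at most $n_1$ product moves and with $\dim V\le D$. Call an evaluation in stage $s$ *quiet* if $\xi_s<\frac18$ and $|t_i|<1$ for all $i\ge s$. Near a quiet point, the simulator's formula coincides with (7). If every simulated evaluation is quiet, the two runs therefore agree by induction, and the output has $|t_T|<1$.

*The coordinates $t_i$.* At most $16R^2=576T$ coordinates of $\pi_R(y)$ have modulus at least $1$. In the simulated run, the unread $\gamma_i$ are uniform and independent of the current query. Hence the condition on the $t_i$ fails at some evaluation with probability at most $576T(Q'+1)/M\le0.01$.

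*Products from earlier stages.* For a stage $s$ that is reached, put

$$\Omega_s=\sum_{j\text{ before stage }s}|\Phi_{\beta_s}^\top e_j|^2 .$$

Given $W$ and the indices read before stage $s$, the index $\beta_s$ is uniform on $M$ blocks. On $\mathcal G$ we have $\sum_\beta|\Phi_\beta^\top e_j|^2\le2$, so the conditional mean of $\Omega_s$ is at most $2n_1/M$. By Markov's inequality, the probability that $\mathcal G$ holds and some $\Omega_s$ exceeds $k/10^5$ is at most $2\cdot10^5Tn_1/M\le0.01$.

*The overlap $\xi_s$.* Exclude these two events and the exceptional event of Lemma 4.3. The remaining probability is at least $0.96$. Consider an evaluation in stage $s$, after its free moves. The current $V$ is the orthogonal sum of a subspace of $V^0$ and the span of the $e_j$ found so far. At most $n_0$ of these were found in stage $s$. By Lemma 4.3(ii) and (iii),

$$|\Pi_V\Phi_{\beta_s}|^2\le\frac{3k}q+\Omega_s+\frac{3n_0}q\le\frac{5k}{10^5}.$$

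The free moves ensure that $\pi_1(X)=X_1+X_2$, where $X_1=\Pi_VX_1\Pi_V$, $|X_1|\le4$ and $\|X_2\|\le1/(20\sqrt k)$. Consequently,

$$|\xi_s|\le\frac{4\|\Phi_{\beta_s}\|\,|\Pi_V\Phi_{\beta_s}|}{\sqrt k}+\frac{\|X_2\|\,|\Phi_{\beta_s}|^2}{\sqrt k}\le0.03+\frac{1+\omega}{20}<\frac18 .$$

Every evaluation is therefore quiet. □

*Proof of Theorem 4.2.* Put $c_1=\varepsilon_0^2/(5C_1^2)$ and choose

$$T=\Big\lfloor\frac{c_1\rho\Delta}{\varepsilon^2}\Big\rfloor,\qquad k=\Big\lfloor\frac{c_1G^2}{\varepsilon^2}\Big\rfloor,\qquad q=\Big\lfloor\frac{\sqrt{c_1\rho\Lambda}}{\varepsilon}\Big\rfloor .$$

Recall that $\sqrt{\rho\Lambda}\ge G/2$. If $c$ is small enough, then $T,k\ge1$, $q\ge q_0$ and $Tn_0>cQ$. The dimensions $m=N+K$ and $n=N(N+1)/2+TM$ are at most $(Q')^C$.

Rescale the map (7) by setting

$$\tilde A(x)=\frac{\rho r^2}{C_1}A(x/r),\qquad r=\frac{C_1\varepsilon}{\varepsilon_0\rho}.$$

We have $q^2+k\le5c_1\rho\Lambda/\varepsilon^2$, so Lemma 4.5 shows that $\tilde A$ satisfies Assumption 2.1 on $\mathcal G$. It also gives

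$$\|D\tilde A(x)d\|\le\frac{G+\sqrt{\rho\Delta}}{\sqrt5}\,|d|,$$

which is at most $G|d|$ when $\rho\Delta\le G^2$.

Suppose that $\mathcal G$ holds and that $x$ is $\varepsilon$-stationary for $\tilde f=\lambda_{\max}\circ\tilde A$. Its proximal point $p$ satisfies $|p-x|\le\varepsilon/(2\rho)\le r$, and $\partial\tilde f(p)$ contains a vector of norm at most $\varepsilon$. The rescaling multiplies subgradients by $\varepsilon/\varepsilon_0$, so Lemma 4.6 gives $t_T>2$ at $p/r$. Since $t_T$ is $1$-Lipschitz, $t_T>1$ at $x/r$.

Queries to $\tilde A$ and to $A$ are equivalent. Apply Lemma 4.7 for each value of the algorithm's random seed, and average over the seed. With probability at least $0.96$, the event $\mathcal G$ holds and the output is not $\varepsilon$-stationary. Hence there is a fixed instance with $W\in\mathcal G$ on which the algorithm fails with probability at least $0.9$. □

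## 5. Conclusion

Under Assumption 2.1, for small $\varepsilon$ and in high dimension, the matrix-vector complexity of problem (1) is the quantity (2) up to one logarithmic factor. Computing eigenvalues only to accuracy of order $\varepsilon^2/\rho$ inside a redistributed bundle method therefore achieves essentially all the worst-case saving that is available. This remains true when everything except one fixed matrix can be read at the query points.

Three questions remain open. We do not know whether the logarithm in Theorem 4.1 is necessary. Our dimensions are large polynomials in $1/\varepsilon$, so the result does not determine the complexity for small $m$ or $n$. Finally, the hard maps are smooth but not polynomial, and faster methods may exist for quadratic or bilinear matrix maps.

## References

[1] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer, New York, 2007.

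[2] P. Apkarian, D. Noll and O. Prot, A proximity control algorithm to minimize nonsmooth and nonconvex semi-infinite maximum eigenvalue functions, *J. Convex Anal.*, **16** (2009), 641-666.

[3] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, *Proc. COLT*, 2020; arXiv:1911.02212.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.*, **184** (2020), 71-120.

[5] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.*, **29** (2019), 207-239.

[6] M. Dereziński, E. N. Epperly and R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842, 2026.

[7] D. Drusvyatskiy and C. Paquette, Efficiency of minimizing compositions of convex functions and smooth maps, *Math. Program.*, **178** (2019), 503-558.

[8] P. R. Halmos, Shifts on Hilbert spaces, *J. Reine Angew. Math.*, **208** (1961), 102-112.

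[9] W. Hare and C. Sagastizábal, A redistributed proximal bundle method for nonconvex optimization, *SIAM J. Optim.*, **20** (2010), 2442-2473.

[10] W. Hare, C. Sagastizábal and M. Solodov, A proximal bundle method for nonsmooth nonconvex functions with inexact information, *Comput. Optim. Appl.*, **63** (2016), 1-28.

[11] C. Helmberg and F. Rendl, A spectral bundle method for semidefinite programming, *SIAM J. Optim.*, **10** (2000), 673-696.

[12] M. Huang, H.-M. Niu, S.-D. Lin, Z.-R. Yin and J.-L. Yuan, A redistributed proximal bundle method for nonsmooth nonconvex functions with inexact information, *J. Ind. Manag. Optim.*, **19** (2023), 8691-8708.

[13] K. C. Kiwiel, Efficiency of proximal bundle methods, *J. Optim. Theory Appl.*, **104** (2000), 589-603.

[14] J. Kuczyński and H. Woźniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, *SIAM J. Matrix Anal. Appl.*, **13** (1992), 1094-1122.

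[15] J. Li and S. Pan, Optimal oracle complexity for weakly convex optimization, arXiv:2608.03246, 2026.

[16] J. Liang, R. D. C. Monteiro and H. Zhang, Proximal bundle methods for hybrid weakly convex composite optimization problems, preprint, 2023.

[17] F.-Y. Liao and Y. Zheng, A proximal descent method for minimizing weakly convex optimization, preprint, 2025.

[18] D. Noll, Bundle method for non-convex minimization with inexact subgradients and function values, in *Computational and Analytical Mathematics*, Springer, 2013, 555-592.

[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[20] M. Simchowitz, A. El Alaoui and B. Recht, Tight query complexity lower bounds for PCA via finite sample deformed Wigner law, *Proc. STOC*, 2018; arXiv:1804.01221.

[21] H. F. Trotter, Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegö, *Adv. Math.*, **54** (1984), 67-82.

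[22] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin, Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization, arXiv:2610.00245, 2026.
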